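# A Short Proof that Incremental Network Design with Shortest Paths is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baxter, Elgindy, Ernst, Kalinowski and Savelsbergh proved that the incremental network design problem with shortest paths is NP-hard when one arc is built per period. We give a short proof by a reduction from Vertex Cover. The potential arcs form one path and one star, and correctness follows from a direct count that uses no structural property of optimal solutions. Hardness persists for acyclic networks in which every arc has length 1. We also recover their approximation factor of 4, for nonnegative lengths, by a standard doubling argument.

## 1 Introduction

Suppose that a network can be extended by one arc per period, and that in every period we pay the current distance from a source to a sink. We could head straight for the best route, or we could first spend some periods on temporary routes that make the wait cheaper. A temporary arc may serve several such routes, but it always delays the best one. Choosing the temporary arcs therefore resembles a covering problem.

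We turn this resemblance into a proof of the main theorem of Baxter et al. [1, Theorem 1], which says that finding an optimal construction order is NP-hard. Given a graph, we create a long path with one segment for each edge, and one temporary arc for each vertex. An order is cheap only if the temporary arcs built before the path is finished are few and cover all edges.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 contains the hardness proof, whose only external ingredient is the NP-completeness of Vertex Cover. Section 5 gives a short derivation of a 4-approximation, and Section 6 concludes.

## 2 Literature review

Incremental network design was introduced by Baxter et al. [1]. Nurre and Sharkey [7] study a broader class of problems that combine network design with scheduling. The variant with maximum flows is also NP-hard [4, 7], whereas the variant with minimum spanning trees is solved by a greedy algorithm [3].

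The closest work is the reduction from 3-SAT in [1]. Its network has three parts: a choice between two potential arcs for each variable, paths of decreasing length for the clauses, and an auxiliary chain that makes it preferable to choose a truth assignment before starting on the clauses. Its converse direction, which the preprint states without a detailed argument, depends on optimal solutions respecting this intended order.

We borrow from [1] the idea of testing constraints by paths of decreasing length that share potential arcs. Our reduction needs neither the variable gadgets nor a device to make the selection come first. It reads a vertex cover off any sufficiently cheap solution, however that solution interleaves the arcs. In particular, no exchange argument is needed. The price is a larger instance, though still one of polynomial size.

The 4-approximation in [1] repeatedly halves the gap between a target distance and the final distance. In Section 5 we instead double the number of potential arcs allowed. Doubling is a standard technique, used for example for minimum latency [2] and in incremental approximation [6], and Unda [8, Chapter 2] obtains the better factor $e$ for incremental minimization. We claim no novelty for the method or the ratio in that section.

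## 3 The Incremental Network Design Problem with Shortest Paths

An instance consists of a directed network $D=(N,A_e\cup A_p)$ with nonnegative arc lengths, a source $s$ and a sink $t$. The *existing* arcs $A_e$ are usable from the start, and we assume that they contain an $s$–$t$ path. There are $T=|A_p|+1$ periods. In each period one *potential* arc from $A_p$ may be built, and it is usable from the next period on. The cost of a period is the length of a shortest $s$–$t$ path of usable arcs. The problem INDP-SP asks for the minimum total cost of the $T$ periods.

Making an arc usable earlier never increases the cost of a period. We may therefore exclude idle periods and regard a *solution* as an ordering of $A_p$, whose $i$-th arc is built in period $i$.

## 4 Complexity

In Vertex Cover we are given a graph $G$ with vertex set $V$ and edges $e_1,\dots,e_m$, where $m\ge1$, and an integer $k$ with $1\le k\le |V|$. The question is whether some set of at most $k$ vertices meets every edge. This problem is NP-complete [5].

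**Theorem 1.** *INDP-SP is NP-hard.*

*Proof.* Given $G$ and $k$, put $M=(k+1)m+1$ and $L=kM+1$, so that
$$kM<L=(k+1)(M-m). \tag{1}$$
Construct the following network (Figure 1).

* **Potential arcs, all of length 0.** Take an $s$–$t$ path $P$ made of $m$ consecutive segments of $L$ arcs each, and let $u_j$ be the first node of segment $j$. For each $v\in V$, add a new node $v$ and the arc $(v,t)$.
* **Existing arcs.** Add an arc $(s,t)$ of length $M$. For each $j$ and each $v\in e_j$, add an arc $(u_j,v)$ of length $M-j$.

```
s = u_1 - - -> ... - - -> u_j - - -> ... - - -> u_m - - -> t
                           |                               ^
                           |    M - j                      :
                           +------------> v - - - - - - - -+
```
*Figure 1: The path $P$ and one $j$-detour. Dashed lines consist of potential arcs. The arc $(s,t)$ is not shown.*

Apart from $P$ and the arc $(s,t)$, every $s$–$t$ path is a *$j$-detour* for some $j$: it follows $P$ to $u_j$, moves to a vertex $v\in e_j$, and then moves to $t$. Such a path has length $M-j$. Its potential arcs are $(v,t)$ and the first $(j-1)L$ arcs of $P$.

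Let $B=L\sum_{j=1}^m(M-j)$. The construction takes polynomial time, so it suffices to show that $G$ has a vertex cover of size at most $k$ if and only if some solution costs less than $B+L$.

Suppose that $C$ is such a cover. Build the arcs $(v,t)$ with $v\in C$, at a cost of at most $kM$, and then build $P$ from $s$ to $t$. While segment $j$ is being built, a $j$-detour is usable, so building $P$ costs at most $B$. All later periods cost 0. By (1), the total is less than $B+L$.

Conversely, take any solution. List chronologically the $mL$ periods in which an arc of $P$ is built, and cut this list into $m$ *blocks* of $L$ periods. In a period of block $j$, fewer than $jL$ arcs of $P$ are usable. This rules out $P$ and every $i$-detour with $i>j$, so the period costs at least $M-j$. Hence the blocks together cost at least $B$. Let $C$ be the set of vertices $v$ for which $(v,t)$ is built before $P$ is complete.

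* If $C$ misses an edge $e_j$, then no $j$-detour is usable in block $j$ either. Each of the $L$ periods of that block costs at least $M-j+1$, and the total is at least $B+L$.
* If $|C|>k$, then at least $k+1$ periods outside the blocks precede the completion of $P$. Each costs at least $M-m$, and by (1) the total is again at least $B+L$.

Thus, if the solution costs less than $B+L$, then $C$ is a vertex cover of size at most $k$. ∎

All numbers in the reduction are polynomially bounded, so the problem is strongly NP-hard. Arcs of length 0 are only a convenience.

**Corollary 1.** *INDP-SP is NP-hard on acyclic networks in which every arc has length 1.*

*Proof.* In the network above, let $\pi$ number the nodes of $P$ consecutively from $0$ to $mL$, and put $\pi(v)=mL-1$ for $v\in V$. Since $L\ge2$, the function $\pi$ strictly increases along every arc, so the network is acyclic.

Add $\pi(y)-\pi(x)$ to the length of each arc $(x,y)$. Every $s$–$t$ path becomes longer by $mL$, so the cost of every solution increases by the same amount, $TmL$. The potential arcs now have length 1, and the existing arcs have polynomially bounded positive integer lengths. Subdividing each existing arc into existing arcs of length 1 changes neither $T$ nor the cost of any solution. ∎

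## 5 Approximation Algorithm

Let $p=|A_p|$. For $0\le q\le p$, let $P_q$ be a shortest $s$–$t$ path among those with at most $q$ potential arcs, and let $d_q$ be its length. Then $d_0\ge d_1\ge\dots\ge d_p\ge0$.

To compute $P_q$, take copies $0,\dots,q$ of the node set. Let existing arcs stay within a copy, and let potential arcs lead from each copy to the next. Find a shortest path from $s$ in copy 0 to any copy of $t$, project it to $D$, and delete any cycles. This takes polynomial time.

**Algorithm 1.** For each power of two $b=1,2,4,\dots$ with $b\le p$, in increasing order, build the potential arcs of $P_b$ that are still missing. Then build the remaining potential arcs in any order.

**Proposition 1.** *Algorithm 1 is a 4-approximation algorithm for INDP-SP.*

*Proof.* In any solution, the distance after $q$ arcs have been built is at least $d_q$. Hence the optimal cost satisfies $\mathrm{OPT}\ge\sum_{q=0}^p d_q$.

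Let $f_i$ be the distance after the algorithm has built $i$ arcs, and put $q=\lfloor i/4\rfloor$. We claim that $f_i\le d_q$. This is clear for $q=0$. Otherwise, let $b$ be the power of two with $q\le b<2q$. Then $b\le p$, and $P_b$ is complete after at most $1+2+4+\dots+b<4q\le i$ arcs have been built. Thus $f_i\le d_b\le d_q$. Summing gives
$$\sum_{i=0}^p f_i\;\le\;\sum_{i=0}^p d_{\lfloor i/4\rfloor}\;\le\;4\sum_{q=0}^p d_q\;\le\;4\,\mathrm{OPT}. \qquad ∎$$

## 6 Conclusions and Extensions

In the instances of Theorem 1, the shortest path of the completed network is unique and known in advance. Deciding which temporary arcs to build before finishing it is already as hard as Vertex Cover.

The proof uses the horizon only to ensure that all potential arcs can be built. It therefore applies unchanged to any longer horizon, since the additional periods cost 0. The gap that it creates is small relative to $B$, so it does not give a constant-factor inapproximability result.
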